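\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PTV}{(\mathcal{P}_{TV})}
\newcommand{\PL}{(\mathcal{P}_{TV}^{\rho})}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\title{Sharp Thermal Source Localization From Polylogarithmically Many Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flinth and Hashemi showed that total variation minimization locates a heat source of relative strength $c$, to a radius of order $\sqrt{t\log(2/c)}$, from about $c^{-2}$ sensors read at a fixed time $t$. They asked whether fewer sensors suffice. We prove that for sources in the unit square, the same program reaches any radius $r\le1$ with a grid of $O(r^{-2}\log^2(2/c))$ sensors, regardless of the number of sources. For small $c$ this order is optimal among all placements of the sensors. We also determine the sharp radius when the other sources may lie anywhere in the plane, and we treat noisy data. Finally, under the sampling condition of Flinth and Hashemi for the weakest source, the program recovers sources in the square exactly, without any separation assumption.
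\end{abstract}

\section{Introduction}

A temperature field created by a few hot spots is described by their positions and strengths. Estimating these from a sensor array is a basic task in thermal monitoring. Diffusion blurs each source over a distance of order $\sqrt t$, and sensors are costly. We study how far below this distance a given number of sensors can locate a weak source that is surrounded by many others.

\subsection{Previous Works and Literature Review}

Flinth and Hashemi \cite{FH} sample the field at one time $t$ on a grid of spacing $1/m$ in $[-1,1]^2$. They minimize the total variation ($TV$) norm over signed measures on $\R^2$. Using the soft recovery framework of \cite{Fl}, they prove the following. If a source in $[-\frac12,\frac12]^2$ carries a fraction $c$ of the heat, and
\begin{equation}\label{eq:FH}
m\gtrsim(1+t^{-1/2})/c,
\end{equation}
then every minimizer has a support point within $\sqrt{2t\log(2/c)}$ of that source. For $s$ equal sources this takes $d\gtrsim s^2$ sensors, and they leave an improvement of this count open. Their radius exceeds $\sqrt t$ however many sensors are used.

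Exact recovery by the same program was proved for separated sources, on the line in \cite{BF} and in the plane in \cite{MBF}. For positive sources, Chebyshev systems remove the need for separation when the constant function is among the measurements \cite{dCG}, when the norm is weighted \cite{SRR}, or when positivity is imposed as a constraint \cite{ETT}. In the last setting $(2s+1)^2$ samples suffice in the plane \cite{EBT,KR}. Duval \cite{Du} obtains certificates for the unweighted norm on the line, under a positivity constraint, when the samples are confined to a sufficiently small interval or approximate Lebesgue measure sufficiently well. These results without separation do not cover the signed, unweighted program of \cite{FH}. All the exact recovery results need more samples than there are sources.

Guarantees without sparsity are known for other kinds of data. Moment comparison bounds in Wasserstein distance are used in the estimation of Gaussian mixtures \cite{WY}, and exponentially close mixtures are constructed in \cite{ABG}. Closest to our upper bounds is the work of Chen et al.\ \cite{CDH} on Fourier coefficients on the torus. In fixed dimension, they show that frequencies up to $O(r^{-1}\log(1/\eta))$ determine the masses of small balls up to an error $\eta$ and an enlargement by $r$. Their corresponding lower bound addresses the dependence on the dimension.

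\subsection{Contributions}

We keep the measurements and the programs of \cite{FH} and make three contributions.

First, we replace \eqref{eq:FH} by $m\gtrsim L+\sqrt{L/t}$, where $L=\log(2/c)$. At the same time we reduce the radius to $O(L/m+L\sqrt{t/m})$, and to $O(L/m)$ if all sources lie in the unit square. For $s$ equal sources and fixed $t$, the number of sensors drops from $s^2$ to $\log^2s$. This answers the question in \cite{FH}. For sources in the square we also control the amplitudes and the spurious mass of the minimizer.

Second, we prove that $s$ sources in the square are recovered exactly once $m\gtrsim s+\sqrt{s/t}$. No separation, weight or sign constraint is used.

Third, we prove lower bounds. Both radii are sharp for the grid up to absolute constants. For small $c$, no other placement of the sensors improves on the grid by more than a constant factor when the sources lie in the square.

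\section{Problem Formulation and Theoretical Analysis}

\subsection{Problem Formulation}

As in \cite{FH}, let $G(x,t)=(4\pi t)^{-1}e^{-|x|^2/(2t)}$. This is the heat kernel up to constant factors in time and amplitude. We fix $t>0$, which is $2\Lambda$ in the notation of \cite{FH}. For a finite signed measure $\mu=\mu^+-\mu^-$ on $\R^2$, put
\[
M\mu=\Big(\int G(p-x,t)\,d\mu(p)\Big)_{x\in X},\qquad X=\{j/m:\ j\in\mathbb Z,\ |j|\le m\}^2 .
\]
There are $d=(2m+1)^2$ sensors. The ground truth $\mu_0$ is a probability measure, for instance $\sum_{i=1}^sc_i\delta_{p_i}$. We observe $b=M\mu_0+\mathbf e$ with $\|\mathbf e\|_2\le\epsilon$. Writing $\|\mu\|$ for the $TV$ norm, the two programs are
\begin{align}
&\min\|\mu\|\quad\text{subject to}\quad M\mu=b,\tag{$\mathcal P_{TV}$}\\
&\min\|M\mu-b\|_2\quad\text{subject to}\quad\|\mu\|\le\rho,\tag{$\mathcal P_{TV}^\rho$}
\end{align}
where $\rho\ge1$. The first is used with exact data, and for it we set $\epsilon=0$ and $\rho=1$. Since $\mu_0$ is feasible, a minimizer $\mu_*$ of either program satisfies
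\begin{equation}\label{eq:adm}
\|\mu_*\|\le\rho,\qquad\|M(\mu_*-\mu_0)\|_\infty\le2\epsilon .
\end{equation}
We use nothing else about $\mu_*$.

Let $Q=[-\frac12,\frac12]^2$, let $S^r$ be the open $r$-neighbourhood of a set $S$, and put
\[
N=\min\{m,m^2t\},\qquad\Gamma_n=(2+nt)^n,\qquad\kappa=10^{-4}.
\]
The letter $C$ denotes absolute constants that may change from line to line. In particular, no constant depends on $t$.

\subsection{Theoretical Analysis}

Theorems and remarks are stated in the original units. In lemmas and proofs, unless we say otherwise, lengths are measured in units of $\sqrt t$. The sensors then fill $[-A,A]^2$ with spacing $h$, where
\[
A=t^{-1/2},\qquad h=A/m,\qquad N=\min\{m,h^{-2}\},
\]
and $Q$ becomes $Q_A=[-A/2,A/2]^2$. Let $\gamma(p)=e^{-p^2/2}$, and let $V$ be the real span of the functions $\gamma(\cdot-jh)$, $|j|\le m$. For $g$ in $V$ or $V\otimes V$, let $|g|_1$ be the $\ell_1$ norm of its coefficients. For $g\in V\otimes V$ we have, using \eqref{eq:adm},
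\begin{equation}\label{eq:test}
\|g\|_\infty\le|g|_1,\qquad\Big|\int g\,d(\mu_*-\mu_0)\Big|\le8\pi t\epsilon\,|g|_1 .
\end{equation}

The proof in \cite{FH} approximates one shifted Gaussian with an error of order $1/m$. Our starting point is that $V$ also approximates modulated Gaussians, with an exponentially small error on the whole line.

\begin{lem}\label{lem:atom}
Let $1/\kappa\le n\le N$, $|\omega|\le\kappa\sqrt n$ and $|y|\le B:=A/2+\kappa\sqrt n$. There is $g_{y,\omega}\in V+iV$, depending measurably on $(y,\omega)\in\R^2$, such that $|g_{y,\omega}|_1\le\Gamma_n$ and
\[
|g_{y,\omega}(p)-e^{i\omega p}\gamma(p-y)|\le\exp\big(-\kappa n+(\im p)^2-(\re p-y)^2/8\big),\qquad p\in\C .
\]
\end{lem}

Superpositions of these functions can be much narrower than $\gamma$. This gives the first part of the next lemma. The second part has a finer resolution, but allows the test function to be very negative outside the square.

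\begin{lem}\label{lem:ind}
There is an absolute constant $C_1\ge50$ such that the following holds for every Borel set $S\subseteq Q_A$ and every integer $l\ge1$.
\begin{enumerate}
\item[(i)] Let $6l/\kappa^2\le n\le N$ and $r=18l/(\kappa\sqrt n)$. There is $g\in V\otimes V$ with $|g|_1\le(1+A^2)\Gamma_n^{C_1}$ and
\begin{equation}\label{eq:sand}
\one_S-C_12^{-l}\le g\le\one_{S^r}+C_12^{-l}
\end{equation}
on $\R^2$.
\item[(ii)] Let $k$ be an integer with $\max\{l,A^2\}\le k\le m/50$, and let $r=18lA/k$. There is $g\in V\otimes V$ with $|g|_1\le\Gamma_k^{C_1}$ that satisfies the lower bound in \eqref{eq:sand} on $Q_A$ and the upper bound on $\R^2$.
\end{enumerate}
\end{lem}

To use (ii), we must know that $\mu_*$ has almost no negative part. This does not follow by comparing total masses, because $V$ contains no nonzero constant. The following certificate replaces the constant function. It also yields exact recovery.

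\begin{lem}\label{lem:flat}
There is an absolute constant $C_2\ge1$ such that the following holds for every integer $1\le s\le N/C_2$. Given $q_1,\dots,q_s\in[-A/2,A/2]$, not necessarily distinct, there is $g\in V$ with $|g|_1\le(1+A)\Gamma_s^C$ such that $-\frac1{10}\le g\le1$ on $\R$, $\{g=1\}=\{q_1,\dots,q_s\}$, and
\[
1-g(p)\le\prod_{i=1}^s\min\Big\{\frac12,\frac{(p-q_i)^2}{s}\Big\},\qquad|p|\le A/2 .
\]
\end{lem}

The three lemmas are proved in Section \ref{app:upper}. We now deduce the main result.

\begin{theo}[Main Result]\label{th:main}
There is an absolute constant $C_*$ with the following property. Let $\mu_0$ be a probability measure on $\R^2$, and let $\mu_*$ be any minimizer of $\PTV$ or $\PL$. In (a) and (b), let $0<\eta\le\frac12$, $L=\log(1/\eta)$ and $C_*L\le n\le N$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\Gamma_n^{-C_*}$, then for every Borel set $S\subseteq Q$,
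\[
\mu_0(S)\le\mu_*^+(S^r)+\rho\eta,\qquad r=C_*L\sqrt{t/n}.
\]
\item[(b)] If $\mu_0(Q)=1$ and $\epsilon+\rho-1\le\Gamma_n^{-C_*}$, then $\|\mu_*^-\|\le\eta$, and for every Borel set $S\subseteq\R^2$,
\[
\mu_0(S)\le\mu_*^+(S^r)+\eta,\qquad\mu_*^+(S)\le\mu_0(S^r)+\eta,\qquad r=C_*L\min\{\sqrt{t/n},\,1/n\}.
\]
\item[(c)] If $\mu_0$ consists of $s$ point sources in $Q$ and $N\ge C_*s$, then $\mu_0$ is the unique minimizer of $\PTV$.
\end{enumerate}
For $\epsilon=0$ and $\rho=1$ one may take $n=N$. The radius is then $C_*L\max\{1/m,\sqrt{t/m}\}$ in (a) and $C_*L/m$ in (b).
\end{theo}

\begin{proof}
We choose $C_*$ last; no other constant depends on it. Let $l$ be the least integer with $C_12^{-l}\le\eta/10$, so that $1\le l\le CL$. Every test function used for (a) and (b) satisfies $|g|_1\le(1+A^2)\Gamma_n^C$. Since $t(1+A^2)=1+t\le\Gamma_n$, \eqref{eq:test} gives, for large $C_*$,
\begin{equation}\label{eq:noise}
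\Big|\int g\,d(\mu_*-\mu_0)\Big|\le\Gamma_n^{-1}\le2^{-n}\le\eta/10 .
\end{equation}

(a) Take $g$ from Lemma \ref{lem:ind}(i). Since $-\eta/10\le g\le\one_{S^r}+\eta/10$ everywhere,
\begin{equation}\label{eq:a}
\mu_0(S)\le\int g\,d\mu_0+\frac\eta{10}\le\int g\,d\mu_*+\frac{2\eta}{10}\le\mu_*^+(S^r)+\frac{(2+\rho)\eta}{10}.
\end{equation}
In the original units the radius is at most $CL\sqrt{t/n}$.

(b) We first bound the negative part. Apply Lemma \ref{lem:flat} with $s=\lfloor n/C_2\rfloor$ and all $q_i=0$, and call the result $g_0$. On $[-A/2,A/2]$ we have $1-g_0\le\max\{2,4st\}^{-s}\le\Gamma_s^{-1/2}$. The function $g_0\otimes g_0$ takes values in $[-\frac1{10},1]$, so
\[
1-2\Gamma_s^{-1/2}-\Gamma_n^{-1}\le\int g_0\otimes g_0\,d\mu_*\le\|\mu_*^+\|+\tfrac1{10}\|\mu_*^-\|\le\rho-\tfrac9{10}\|\mu_*^-\| .
\]
As $\rho-1\le\Gamma_n^{-1}\le\Gamma_s^{-1/2}$, we get $\|\mu_*^-\|\le5\Gamma_s^{-1/2}$. For large $C_*$ it follows that
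\begin{equation}\label{eq:neg}
\Gamma_s^{1/4}\|\mu_*^-\|\le5\cdot2^{-s/4}\le\eta/10 .
\end{equation}

Next we show that
\begin{equation}\label{eq:b}
\mu_0(S)\le\mu_*^+(S^r)+\eta/2
\end{equation}
with the radius stated in (b). We may assume $S\subseteq Q_A$. Put $k=\lfloor s/(4C_1)\rfloor$. For large $C_*$ we have $k\ge n/C$ and $l\le k\le m/50$.

If $k<A^2$, then $nt\le C$, so $\sqrt{t/n}\le C/n$. In this case \eqref{eq:b} follows from \eqref{eq:a} and $\rho\le2$.

If $k\ge A^2$, take $g$ from Lemma \ref{lem:ind}(ii). Then $\|g\|_\infty\le\Gamma_k^{C_1}\le\Gamma_s^{1/4}$. By \eqref{eq:noise} and \eqref{eq:neg},
\[
\mu_0(S)\le\int g\,d\mu_*+\frac{2\eta}{10}\le\int g\,d\mu_*^++\frac{3\eta}{10}\le\mu_*^+(S^r)+\frac\eta2 .
\]
In the original units this radius is $18l/k\le CL/n$, and $1/n\le\sqrt{t/n}$ because $nt\ge1$. This proves \eqref{eq:b}.

For the reverse inequality, apply \eqref{eq:b} to the complement $E$ of $S^r$. The set $E^r$ is disjoint from $S$, so
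\[
\mu_*^+(S)\le\rho-\mu_*^+(E^r)\le\rho-1+\mu_0(S^r)+\eta/2\le\mu_0(S^r)+\eta .
\]

(c) Apply Lemma \ref{lem:flat} to the first coordinates of the sources, and then to the second coordinates. This gives $g_1,g_2\in V$, equal to $1$ exactly on sets $\Xi_1,\Xi_2$ of at most $s$ points. The function $g=g_1\otimes g_2$ equals $1$ on $\Xi_1\times\Xi_2\supseteq\supp\mu_0$, and $|g|<1$ elsewhere. Since
\[
1=\int g\,d\mu_0=\int g\,d\mu_*\le\int|g|\,d|\mu_*|\le\|\mu_*\|\le1,
\]
the measure $\mu_*$ is carried by $\Xi_1\times\Xi_2$. On such measures $M$ is a multiple of the Kronecker product of the two matrices with entries $\gamma(q-jh)=\gamma(q)\gamma(jh)(e^{hq})^j$, where $|j|\le m$ and $q\in\Xi_1$ or $q\in\Xi_2$. These are rescaled Vandermonde matrices, of full column rank because $s\le2m+1$. Hence $\mu_*=\mu_0$.
\end{proof}

\begin{rem}
Consider $\PTV$ and a source $p_0\in Q$ of strength $c$. Take $S=\{p_0\}$ and $\eta=c/2$ in (a). Then $\mu_*^+$ has mass at least $c/2$ within $C_*L\sqrt{t/N}$ of $p_0$. This is below the radius $\sqrt{2tL}$ of \cite{FH} as soon as $N\ge C_*^2L$, that is, for $m\gtrsim L+\sqrt{L/t}$.

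Under \eqref{eq:FH} we have $N\gtrsim1/c$, and the radius is $O(\sqrt{tc}\,\log(2/c))$. If all sources lie in $Q$ and \eqref{eq:FH} holds, with a large enough constant, for the weakest one, then $N\ge C_*s$ and recovery is exact.
\end{rem}

\begin{rem}
The noise allowed in Theorem \ref{th:main} is smaller than the level $\epsilon\lesssim c$ considered in \cite{FH}. At that level, for fixed $t$, one sensor already gives a radius of the order obtained there. Indeed, let $x$ be the sensor nearest to $p_0$, and use its Gaussian in \eqref{eq:test}. This gives $p_*\in\supp\mu_*$ with
\[
|p_*-p_0|\le\frac1m+\Big(2t\log\frac{\rho}{c\,e^{-1/(2m^2t)}-8\pi t\epsilon}\Big)^{1/2}
\]
whenever the denominator is positive. Theorem \ref{th:grid}(iii) shows that the finer radii do require exponentially small noise.
\end{rem}

\section{Optimality of the Bounds}

We call two finitely supported probability measures $\mu_0,\mu_1$ a \emph{$(c,r)$-pair} if
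\[
\mu_0(\{0\})\ge c,\qquad\mu_1(\{|p|<r\})=0 .
\]
Suppose that they produce the same samples. Then $\mu_1$ minimizes $\PL$ for $\rho=1$ and the exact data of $\mu_0$, yet it has no support point at distance less than $r$ from the source at the origin. Moreover, no method at all can guarantee both set inequalities in Theorem \ref{th:main}(b) with radius $r/2$ and error $\eta<c/2$. Its common output $\mu_*$ for the two measures would satisfy
\[
c\le\mu_*^+(\{|p|<r/2\})+\eta\le\mu_1(\{|p|<r\})+2\eta=2\eta .
\]

\subsection{Arbitrary Sensor Positions}

\begin{theo}\label{th:any}
Let $0<r\le\frac1{32}$, $0<c\le r^2$ and $L=\log(1/c)\ge100+1/t$. For any $d\le10^{-9}L^2/r^2$ sensors in $\R^2$, read at time $t$, there is a $(c,r)$-pair supported in $Q$ whose samples agree.
\end{theo}

In this range, Theorem \ref{th:main}(b) attains radius $r/2$ and error $c/4$ with $m=\lceil CL/r\rceil$. The least possible number of sensors is therefore of order $r^{-2}\log^2(1/c)$, and the uniform grid attains it.

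The proof shows that the translates of a sharply peaked exponential sum span a space of large dimension. It is related to rank bounds for perturbed identity matrices \cite{Al}. The factor $L^2$ comes from using translates whose peaks overlap.

\begin{proof}
We work in the original units. Let $F=Q\setminus(-r,r)^2$, and let $Y$ be the span of the constant function and the Gaussians of the $d$ sensors. We claim that
\begin{equation}\label{eq:claim}
|g(0)|\le c^{-1}\sup_F|g|,\qquad g\in Y .
\end{equation}
Given this, the Hahn--Banach and Carath\'eodory theorems provide a finitely supported signed measure $\tau$ on $F$ with $\|\tau\|\le1/c$ and $g(0)=\int g\,d\tau$ for all $g\in Y$. The measure $\nu=\delta_0-\tau$ has zero samples and zero total mass. Thus $\|\nu^+\|=\|\nu^-\|\le1/c$, and the normalizations of $\nu^+$ and $\nu^-$ form the required pair.

Suppose that \eqref{eq:claim} fails. Then some $g\in Y$ has $g(0)=1$ and $|g|\le c$ on $F$. Put
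\[
f(p)=e^{|p|^2/(2t)}\big(g(p)-g(p+(\tfrac14,0))\big).
\]
The constant term of $g$ cancels, so $f$ is a combination of at most $2d$ exponentials $e^{\xi\cdot p}$. Moreover $f(0)\ge\frac12$, and
\[
|f|\le2c\,e^{1/(64t)}\le c^{3/4}\quad\text{on }[-\tfrac18,\tfrac18]^2\setminus(-r,r)^2 .
\]
Let $k=\lfloor L/100\rfloor\ge L/200$, $q=\lfloor k/(32r)\rfloor\ge k$ and $D=(2q+1)^2$. Then $D\ge(L/(6400r))^2\ge8d$. Consider the matrix
\[
T=\big(f(\tfrac rk(i-j))\big)_{i,j},\qquad i\in\{-2q,\dots,2q\}^2,\quad j\in\{-q,\dots,q\}^2 .
\]
All arguments of $f$ lie in $[-\frac18,\frac18]^2$. Each exponential contributes rank one, so $T$ has rank at most $2d\le D/4$. Let $T_0$ be obtained by replacing the entries with $\|i-j\|_\infty>k$ by zero. Since $4q+1\le k/r$ and $c\le r^2$, the Frobenius norm satisfies
\begin{equation}\label{eq:frob}
\|T-T_0\|_{\mathrm F}^2\le D(k/r)^2c^{3/2}\le Dk^2e^{-50k}.
\end{equation}

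We now bound the singular values $\sigma_1,\dots,\sigma_D$ of $T_0$. Identify vectors with trigonometric polynomials on the torus, equipped with normalized measure. Since $q+k\le2q$, the matrix $T_0$ acts as multiplication by
\[
P(\theta)=\sum_{\|j\|_\infty\le k}f(rj/k)\,e^{ij\cdot\theta}.
\]
Let $\ell\ge\frac12$ be the $\ell_1$ norm of the coefficients of $P$. Then every $\sigma_a$ is at most $\ell$. Mahler's inequality \cite{Ma} states that a polynomial $P$ of degrees at most $d_1,d_2$ in its two variables has coefficient $\ell_1$ norm at most $2^{d_1+d_2}\exp\int\log|P|$. Hence $\int\log|P|\ge\log(2^{-4k}\ell)$.

An orthonormal basis $v_1,\dots,v_D$ of right singular vectors satisfies $\sum_a|v_a(\theta)|^2=D$ for all $\theta$. As in Szeg\H{o}'s bound for Toeplitz determinants, Jensen's inequality gives
\[
\sum_a\log\sigma_a^2=\sum_a\log\int|P|^2|v_a|^2\ge\sum_a\int|v_a|^2\log|P|^2\ge2D\log(2^{-4k}\ell).
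\]
Therefore at least $D/2$ singular values are at least $2^{-8k}\ell\ge2^{-8k-1}$. Since $T$ has rank at most $D/4$, the Eckart--Young theorem yields $\|T-T_0\|_{\mathrm F}^2\ge D\,2^{-16k-4}$. This contradicts \eqref{eq:frob} for every $k\ge1$.
\end{proof}

\subsection{The Uniform Grid}

For the grid, the restrictions $c\le r^2$ and $L\ge1/t$ can be dropped. The next theorem also shows that the larger radius in Theorem \ref{th:main}(a) is unavoidable when sources may lie outside $Q$. Its proof is in Section \ref{app:lower}.

\begin{theo}\label{th:grid}
Let $L\ge5$ and $c=e^{-L}$.
\begin{enumerate}
\item[(i)] If $L\le N$, there is a $(c,r)$-pair with $M\mu_0=M\mu_1$ and $r=\frac15L\sqrt{t/m}$.
\item[(ii)] If $L\le N$, there is a $(c,r)$-pair supported in $Q$ with $M\mu_0=M\mu_1$ and $r=L/(Cm)$.
\item[(iii)] If $n\ge\max\{L,1/\kappa\}$, there is a $(c,r)$-pair supported in $Q$, with $r=C^{-1}L\min\{\sqrt{t/n},1/n\}$, whose temperature fields at time $t$ differ by at most $(4\pi t)^{-1}\Gamma_n^{-\kappa}$ throughout $[-1,1]^2$.
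\end{enumerate}
\end{theo}

By (i) and (ii), both noiseless radii in Theorem \ref{th:main} are sharp up to absolute constants. By (iii), the tolerance $\Gamma_n^{-C_*}$ per sensor in part (b) has the right form for fixed $t$, up to the constant in the exponent.

\begin{rem}
In Theorem \ref{th:main}(c), the condition $m\ge s$ is necessary. By the Vandermonde structure, any $2m+2$ points on a horizontal segment in $Q$ carry a measure $\nu$ with $M\nu=0$ and weights of alternating sign. The measures $\nu^+$ and $\nu^-$ have $m+1$ atoms each and the same data. They cannot both be unique minimizers, and this property is unaffected by normalization.
\end{rem}

\section{Conclusion}

Locating a source of strength $c$ by $TV$ minimization takes a number of sensors that is polylogarithmic in $1/c$. For sources in the unit square and small $c$, the optimal number for radius $r$ is of order $r^{-2}\log^2(1/c)$. The number of sensors required in \cite{FH} is already enough for exact recovery.

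Our lower bound for arbitrary placements concerns a single sampling time. We have not determined the optimal count for measurements at several times, nor whether the condition $m^2t\gtrsim s$ is needed for exact recovery. The absolute constants are large, and we have not tried to optimize them.

\begin{thebibliography}{99}
\bibitem{Al} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem{ABG} J. Anderson, M. Belkin, N. Goyal, L. Rademacher and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. arXiv:1311.2891.
\bibitem{BF} B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. arXiv:1707.00808.
\bibitem{CDH} X. Chen, A. De, Y. Huang, S. Nadimpalli, R. A. Servedio and T. Yang. Model-agnostic distribution recovery in high dimension via Fourier measurements. arXiv:2511.07846.
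\bibitem{dCG} Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.} 395, 2012.
\bibitem{Du} V. Duval. A characterization of the non-degenerate source condition in super-resolution. arXiv:1712.06373.
\bibitem{EBT} A. Eftekhari, T. Bendory and G. Tang. Stable super-resolution of images: a theoretical study. arXiv:1805.09513.
\bibitem{ETT} A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi. Sparse non-negative super-resolution -- simplified and stabilised. arXiv:1804.01490.
\bibitem{Fl} A. Flinth. Soft recovery with general atomic norms. arXiv:1705.04179.
\bibitem{FH} A. Flinth and A. Hashemi. Thermal source localization through infinite-dimensional compressed sensing. arXiv:1710.02016.
\bibitem{KR} B. Kurmanbek and E. Robeva. Multivariate super-resolution without separation. arXiv:2210.09979.
\bibitem{Ma} K. Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 1962.
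\bibitem{MBF} J. McDonald, B. Bernstein and C. Fernandez-Granda. A sampling theorem for deconvolution in two dimensions. arXiv:2003.13784.
\bibitem{SRR} G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. arXiv:1506.03144.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\end{thebibliography}

\section{Appendix}

We first construct the test functions used for Theorem \ref{th:main}, and then the pairs in Theorem \ref{th:grid}.

\subsection{Results Needed for the Proof of the Main Result}\label{app:upper}

\subsubsection{Proof of Lemma \ref{lem:atom}}

We interpolate $e^{\zeta u}$ as a function of $\zeta$. Let $H>0$, let $k\ge1$ be an integer, and put $K=2k+1$. Let $\ell_j$ be the Lagrange polynomials for the nodes $jH$, $|j|\le k$. Suppose that $\zeta\in\C$ and $\varrho:=|\zeta|+kH\le\sqrt K/2$. Then, for all $u\in\C$,
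\begin{equation}\label{eq:int}
\Big|e^{\zeta u}-\sum_j\ell_j(\zeta)e^{jHu}\Big|\le\frac{(\varrho|u|)^K}{K!}e^{\varrho|u|}\le\Big(\frac{2e\varrho}{\sqrt K}\Big)^Ke^{|u|^2/4}.
\end{equation}
The first inequality is the Hermite--Genocchi bound for the remainder. For the second, use $x^K/K!\le\lambda^{-K}e^{\lambda x}$ with $\lambda=\sqrt K/(2\varrho)\ge1$, and then $\sqrt K|u|\le K+|u|^2/4$. The product formula for $\ell_j$ also gives
\begin{equation}\label{eq:leb}
\sum_j|\ell_j(\zeta)|\le\sum_j\frac{(\varrho/H)^{2k}}{(k+j)!\,(k-j)!}=\frac{(2\varrho/H)^{2k}}{(2k)!}\le\Big(\frac{e\varrho}{kH}\Big)^{2k}.
\end{equation}

Now take $k=\lceil\kappa n\rceil\le2\kappa n$ and $H_0=\min\{n^{-1/2},A/n\}$. Since $n\le N$, we have $h\le H_0$. We can therefore choose an integer multiple $H$ of $h$ in $[H_0/2,H_0]$. Let $x$ be a point of $h\mathbb Z\cap[-A/2,A/2]$ nearest to $y$, the smaller one in case of a tie. Put $\alpha=y-x$ and $\zeta=\alpha+i\omega$. Then $|\alpha|\le\kappa\sqrt n+h\le2\kappa\sqrt n$, and so
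\[
\varrho\le5\kappa\sqrt n,\qquad2e\varrho/\sqrt K\le10e\sqrt{\kappa/2}\le e^{-1}.
\]
With $u=p-x$ we have $e^{i\omega p}\gamma(p-y)=e^{i\omega x-\alpha^2/2}e^{\zeta u}\gamma(u)$. Define
\[
g_{y,\omega}(p)=e^{i\omega x-\alpha^2/2}\sum_j\ell_j(\zeta)e^{jHu}\gamma(u).
\]
Since $e^{jHu}\gamma(u)=e^{j^2H^2/2}\gamma(p-x-jH)$ and $kH\le2\kappa A$, this function belongs to $V+iV$. By \eqref{eq:int}, the error is at most
\[
\exp\big(-2\kappa n-(\re u)^2/4+\tfrac34(\im p)^2\big).
\]
The stated bound follows from $(\re u)^2/4\ge(\re p-y)^2/8-\alpha^2/4$ and $\alpha^2/4\le\kappa^2n$.

Finally, $\frac\kappa2\min\{\sqrt n,A\}\le kH\le2\kappa\sqrt n$. Thus \eqref{eq:leb} gives
\[
|g_{y,\omega}|_1\le e^{2\kappa^2n}\big(10e\max\{1,\sqrt{nt}\}\big)^{4\kappa n}\le\Gamma_n .\tag*{$\square$}
\]

\subsubsection{Proof of Lemma \ref{lem:ind}}

We smooth an indicator function with a Jackson-type kernel of high order; \cite{FH} uses the kernel of order four. Write $\sinc x=(\sin x)/x$. For $\Omega>0$ let $w=2l/\Omega$ and
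\[
J(p)=I^{-1}\sinc^{2l}(p/w)\,\gamma(p),
\]
where $I$ is chosen so that $\int_\R J=1$. Since $\sinc\ge\frac56$ on $[-1,1]$ and $\gamma$ decreases in $|p|$,
\[
I\ge2^{-l}\min\{1,w\},\qquad\int_{|p|\ge3w}J\le\frac{2w\,3^{1-2l}\gamma(3w)}{2w\,(5/6)^{2l}\gamma(3w)}\le2^{-l}.
\]
Put $U=S+(-3w,3w)^2$ and $\phi=\one_U*(J\otimes J)$. Then $\phi\ge0$ and
\begin{equation}\label{eq:phi}
\one_S-2^{1-l}\le\phi\le\one_{S^{9w}}+2^{1-l}\quad\text{on }\R^2 .
\end{equation}
For real $x,v$ we have $|\sinc(x+iv)|\le e^{|v|}\min\{1,1/|x|\}$. It follows that
\[
\int_\R|J(x+iv)|\,dx\le I^{-1}\min\{4w,\sqrt{2\pi}\}\,e^{\Omega|v|+v^2/2}\le2^{l+2}e^{\Omega|v|+v^2/2}.
\]
Hence $\phi$, which extends to an entire function, satisfies
\begin{equation}\label{eq:phic}
|\phi(p)|\le4^{l+2}\prod_{a=1}^2\exp\big(\Omega|\im p_a|+(\im p_a)^2/2\big),\qquad p\in\C^2 .
\end{equation}

\emph{Part (i).} Take $\Omega=\kappa\sqrt n$. Then $9w=r$ and $3w\le\kappa\sqrt n$, so $U\subseteq[-B,B]^2$. There is a probability measure $\sigma$ on $[-\Omega,\Omega]$ with $\sinc^{2l}(p/w)=\int e^{i\omega p}d\sigma(\omega)$. Define
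\[
J_y=I^{-1}\re\int e^{-i\omega y}g_{y,\omega}\,d\sigma(\omega)\in V,\qquad g=\int_UJ_{y_1}\otimes J_{y_2}\,dy .
\]
We have $I^{-1}\le2^l\sqrt n$ and $4^l\le e^{\kappa n/2}$. Lemma \ref{lem:atom} therefore gives, for every $p\in\R$,
\[
\int_{-B}^B|J_y(p)-J(p-y)|\,dy\le\sqrt{8\pi}\,2^l\sqrt n\,e^{-\kappa n}\le C2^{-l}.
\]
Since $J$ is a probability density, $|g-\phi|\le C2^{-l}$ on $\R^2$. Together with \eqref{eq:phi} this proves \eqref{eq:sand}. Also $|g|_1\le4B^2I^{-2}\Gamma_n^2\le(1+A^2)\Gamma_n^C$.

\emph{Part (ii).} Take $\Omega=k/A$, so that $9w=r$, and let $D=50k\le m$. Choose an integer multiple $H$ of $h$ in $[A/(2D),A/D]$, and change variables to
\[
u_a=\frac{\sinh(Hp_a)}{\sinh(HA)},\qquad a=1,2 .
\]
We have $HA\le A^2/D\le\frac1{50}$. The inverse $p_a=H^{-1}\operatorname{arsinh}(u_a\sinh(HA))$ is thus holomorphic on $|u_a|\le2$, and $|p_a|\le3A$ there. By \eqref{eq:phic}, the function $F(u)=\phi(p)e^{(p_1^2+p_2^2)/2}$ satisfies
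\[
|F(u)|\le4^{l+2}e^{6k+18A^2}\le e^{30k},\qquad\|u\|_\infty\le2 .
\]
By Cauchy's estimate, its homogeneous Taylor term of degree $j$ is at most $e^{30k}(\|u\|_\infty/2)^j$ in modulus. Its Taylor polynomial $P$ of total degree $D$, which is real, therefore obeys
\[
|P-F|\le e^{30k}2^{-D}\quad\text{if }\|u\|_\infty\le1,\qquad|P|\le2e^{30k}\|u\|_\infty^D\quad\text{if }\|u\|_\infty\ge1 .
\]
Set
\[
g(p)=e^{-|p|^2/2}\big(P(u)-2e^{30k}(u_1^D+u_2^D)\big),\qquad p\in\R^2 .
\]
As $D$ is even, $g\le0\le\phi$ where $\|u\|_\infty\ge1$, and $g\le\phi+e^{30k}2^{-D}$ elsewhere. On $Q_A$, convexity of $\sinh$ gives $|u_a|\le\frac12$, and so $g\ge\phi-5e^{30k}2^{-D}$. Since $5e^{30k}2^{-D}\le2^{-k}\le2^{-l}$, the required inequalities follow from \eqref{eq:phi}.

For $j\le D$, expanding $\sinh^j(Hp_a)$ and using $DH\le A$ shows that $\gamma(p_a)u_a^j\in V$. Its coefficient norm is at most $e^{A^2/2}(HA)^{-j}\le e^{k/2}(100kt)^j$. The coefficient of $u_1^iu_2^j$ in $P$ is at most $e^{30k}2^{-i-j}$ in modulus, and $kt\ge1$. Hence $g\in V\otimes V$ and $|g|_1\le8e^{31k}(100kt)^{50k}\le\Gamma_k^C$. \hfill$\square$

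\subsubsection{Proof of Lemma \ref{lem:flat}}

We start with a band-limited function that touches $1$ at the points $q_i$, and approximate it in $V$. The approximation destroys the contact. We restore it by a fixed point argument whose bounds do not depend on the distances between the $q_i$.

\emph{Step 1: a Newton-type expansion.} Let $z(x)=(1-\sinc x)/4$. On $\R$ we have $0\le z\le\min\{\frac12,x^2\}$, and the only real zero is a double zero at $0$. Also $z\to\frac14$ as $|\re x|\to\infty$, uniformly for $|\im x|\le1$. Hence there are absolute constants $a,z_0\in(0,1]$ such that $z$ has no other zero in the strip $|\im x|\le a$, and $|z(x)|\ge z_0$ at all points of this strip with $|x|\ge a$. Put
\[
z_i(p)=z\Big(\frac{p-q_i}{\sqrt s}\Big),\qquad Z=\prod_{i=1}^sz_i,\qquad R=\{|\re p|\le A/2+a\sqrt s,\ |\im p|\le a\sqrt s\}.
\]
Then $|z_i|\ge z_0$ on $\partial R$ and on $\R\setminus R$. We write $\|\cdot\|_R$ for the supremum norm on $R$.

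Let $\mathcal B$ be the real Banach space of functions $\psi(p)=\int e^{i\omega p}d\hat\psi(\omega)$ that are real on $\R$, where $\hat\psi$ is a complex measure on $[-\sqrt s,\sqrt s]$. Its norm is $\|\psi\|_{\mathcal B}=\|\hat\psi\|$. The Fourier measure of each $z_i$ has norm $\frac12$ and is supported in $[-s^{-1/2},s^{-1/2}]$. In particular $Z\in\mathcal B$.

Let $f$ be holomorphic near $R$ and real on $R\cap\R$. Put $f_0=f$, $\alpha_i=f_{i-1}(q_i)$ and $\beta_i=\sqrt s\,f_{i-1}'(q_i)$, and define $f_i$ recursively by
\[
f_{i-1}(p)=\alpha_i+\beta_i\sin\frac{p-q_i}{\sqrt s}+z_i(p)f_i(p).
\]
Each $f_i$ is holomorphic near $R$, because the only zero of $z_i$ in $R$ is a double zero at $q_i$. Cauchy's estimate gives $|\alpha_i|+|\beta_i|\le C\|f_{i-1}\|_R$. The maximum principle then gives $\|f_i\|_R\le C\|f_{i-1}\|_R$. Unwinding the recursion, we obtain
\begin{equation}\label{eq:newton}
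f=\mathcal Nf+Zf_s\ \text{ on }R,\qquad\mathcal Nf=\sum_{i=1}^s\Big(\alpha_i+\beta_i\sin\frac{p-q_i}{\sqrt s}\Big)\prod_{1\le j<i}z_j\in\mathcal B .
\end{equation}
The map $\mathcal N$ is linear. For an absolute constant $C_0\ge1$, both $\|\mathcal Nf\|_{\mathcal B}$ and $\|f_s\|_R$ are at most $C_0^s\|f\|_R$.

\emph{Step 2: approximation in $V$.} Apply Lemma \ref{lem:atom} with $n=C_2s$, where $C_2\ge4/\kappa^2$. For $\psi\in\mathcal B$, let $T\psi\in V$ be obtained by taking the real parts of the coefficients of
\[
(2\pi)^{-1/2}\int_{-B}^B\int g_{y,\omega}\,d\hat\psi(\omega)\,dy .
\]
Let $W(p)=(2\pi)^{-1/2}\int_{-B}^B\gamma(p-y)\,dy$. Lemma \ref{lem:atom} gives
\[
|T\psi-W\psi|\le2e^{s-\kappa n}\|\psi\|_{\mathcal B}\quad\text{for }|\im p|\le\sqrt s .
\]
Taking real parts preserves this bound, since $W\psi$ is real on $\R$ and the strip is invariant under conjugation.

For $p\in R$ and $|y|>B$ we have $|\re p-y|\ge\kappa\sqrt n/2$. Hence $|1-W|\le2e^{s/2-\kappa^2n/8}$ on $R$. Also $\|\psi\|_R\le e^s\|\psi\|_{\mathcal B}$. With $\theta=4e^{2s-\kappa^2n/8}$, we conclude that
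\[
\|\psi-T\psi\|_R\le\theta\|\psi\|_{\mathcal B},\qquad\sup_{\R}|T\psi-W\psi|\le\theta\|\psi\|_{\mathcal B}.
\]
Fix $C_2$ so large that $\theta C_0^s\le z_0^s/20$ for all $s\ge1$.

\emph{Step 3: restoring the contact.} The linear map $\psi\mapsto\mathcal N(\psi-T\psi)$ has norm at most $\frac1{20}$ on $\mathcal B$, and $\|1-Z/2\|_{\mathcal B}\le\frac54$. Thus the equation
\[
\psi=1-Z/2+\mathcal N(\psi-T\psi)
\]
has a solution with $\|\psi\|_{\mathcal B}\le2$. Put $g=T\psi$ and $f=\psi-g$. Then $\|\mathcal Nf\|_{\mathcal B}$, $\|f_s\|_R$ and $\sup_\R|g-W\psi|$ are all at most $z_0^s/10$.

On $R\cap\R$, \eqref{eq:newton} gives
\[
g=\psi-\mathcal Nf-Zf_s=1-Z\,(\tfrac12+f_s).
\]
Hence $\frac12\le1-Z\le g\le1-Z/4$ there.

On $\R\setminus R$ we have $z_0^s\le Z\le\frac12$, so $0\le\psi\le1-\frac25z_0^s$. Since $0\le W\le1$, it follows that $-\frac1{10}\le g<1$ there.

This proves all pointwise assertions. Finally, $|g|_1\le2B\,\Gamma_{C_2s}\le(1+A)\Gamma_s^C$. \hfill$\square$

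\subsection{Constructing Indistinguishable Sources on the Grid}\label{app:lower}

We use Lagrange interpolation at the real extremal points $\pm\sqrt{a^2+j^2}$ of $\cos(\pi\sqrt{x^2-a^2})$, the function familiar from Dolph--Chebyshev windows. In the next lemma $h>0$ and $m\ge1$ are arbitrary.

\begin{lem}\label{lem:tau}
There is an absolute constant $0<\beta\le\frac1{12}$ such that the following holds. Let $1\le a\le\min\{m,h^{-2}\}$, and let $\Delta=m^{-1/2}$ or $\Delta=\beta h$. There is a finitely supported signed measure $\tau$ on $\{a\Delta\le|p|\le2m\Delta\}$ with $\|\tau\|\le e^{4a}$ and $\int g\,d\tau=g(0)$ for all $g\in V$.
\end{lem}

\begin{proof}
The even part of $g\in V$ has the form $\gamma(p)P(\cosh hp)$ with $\deg P\le m$. Let $p_j=\Delta\sqrt{a^2+j^2}$ for $0\le j\le m$. By Lagrange interpolation, $g(0)=\int g\,d\tau$ for
\[
\tau=\sum_{j=0}^m\lambda_je^{p_j^2/2}\,\frac{\delta_{p_j}+\delta_{-p_j}}2,\qquad\lambda_j=\prod_{k\ne j}\frac{1-\cosh hp_k}{\cosh hp_j-\cosh hp_k}.
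\]
It remains to bound $\|\tau\|$. Put $\Phi(x,y)=2(\cosh x-\cosh y)/(x^2-y^2)$. Then $|\lambda_j|=b_j/R_j$, where
\[
b_j=\prod_{k\ne j}\frac{a^2+k^2}{|j^2-k^2|},\qquad R_j=\prod_{k\ne j}\frac{\Phi(hp_j,hp_k)}{\Phi(0,hp_k)}.
\]
Every factor of $R_j$ is at least $1$, since $\Phi$ is a power series in $x^2,y^2$ with positive coefficients.

The denominator of $b_j$ is $m!^2$ for $j=0$, and $(m+j)!\,(m-j)!/2$ for $j\ge1$. Moreover,
\[
\prod_{k=0}^m(a^2+k^2)\le m!^2\,\frac{a\sinh\pi a}\pi,\qquad\frac{m!^2}{(m+j)!\,(m-j)!}=\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)\le e^{-j^2/(2m)}.
\]
Consequently
\begin{equation}\label{eq:cosh}
\sum_{j=0}^mb_je^{j^2/(2m)}\le\frac{a\sinh\pi a}\pi\sum_{j\in\mathbb Z}\frac1{a^2+j^2}=\cosh\pi a .
\end{equation}
If $m\Delta^2\le1$, then $p_j^2/2\le a/2+j^2/(2m)$, and so $\|\tau\|\le e^{a/2}\cosh\pi a\le e^{4a}$.

In the remaining case, $\Delta=\beta h$ and $mh\Delta\ge m\Delta^2>1$. By \eqref{eq:cosh}, it suffices to prove $R_j\ge e^{p_j^2/2}$. Let $E(x)=\sinh(x/2)/(x/2)$, so that $\Phi(x,0)=E(x)^2$. Positivity of the coefficients gives $\Phi(x,y)\ge E(x)^2+E(y)^2-1$.

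Suppose that $x\ge0$ and $0\le y\le\max\{1,x/2\}$. Then $E(y)^2\le E(x)+1$, because $E(1)^2\le2$ and $E(x/2)^2\le E(x/2)\cosh(x/4)=E(x)$. For such $y$,
\[
\frac{\Phi(x,y)}{\Phi(0,y)}\ge1+\frac{E(x)^2-1}{E(y)^2}\ge E(x)\ge\exp\frac{\beta_0x^2}{\max\{1,x\}}
\]
with an absolute constant $\beta_0>0$.

Take $x=hp_j$ and $Y=\max\{1,x/2\}$. Since $h\Delta\le ah\Delta\le\frac12$, we have $hp_k\le\frac12+kh\Delta$ for all $k$. In particular $Y\le mh\Delta$. Every integer $0\le k\le Y/(2h\Delta)$ therefore satisfies $k\le m$ and $hp_k\le Y$. At least $\lfloor Y/(2h\Delta)\rfloor\ge\max\{1,x\}/(8h\Delta)$ of these integers differ from $j$. Hence
\[
\log R_j\ge\frac{\beta_0x^2}{8h\Delta}=\frac{\beta_0p_j^2}{8\beta}.
\]
The choice $\beta=\min\{\beta_0/4,1/12\}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grid}]
Apply Lemma \ref{lem:tau} with $a=L/5$, and put
\[
\nu=(\delta_0-\tau)\otimes(\delta_0-\delta_{a\Delta}).
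\]
This measure annihilates $V\otimes V$ and has total mass zero. It has an atom of mass $1$ at the origin and no other atom in $\{|p|<a\Delta\}$. Also $\|\nu^+\|=\|\nu^-\|=1+\|\tau\|\le e^{5a}=1/c$. In the original units, the normalizations of $\nu^\pm$ thus form a $(c,a\Delta\sqrt t)$-pair with equal samples.

The choice $\Delta=m^{-1/2}$ gives (i). The choice $\Delta=\beta h$ gives (ii), since then $2m\Delta\le A/2$.

For (iii), use the same construction for an auxiliary grid with
\[
h'=\min\{n^{-1/2},A/n\},\qquad m'=\lceil2A/h'\rceil,\qquad\Delta=\beta h' .
\]
The lemma applies because $a\le n\le\min\{m',h'^{-2}\}$. The radius is as stated, and $2m'\Delta\le6\beta A\le A/2$.

Given $|y|\le A$, choose $x\in h'\mathbb Z\cap[-A,A]$ with $|y-x|\le h'$. Apply \eqref{eq:int} with $H=h'$, $k=\lceil\kappa n\rceil$ and $\zeta=y-x$. The points $x+jh'$, $|j|\le k$, belong to the auxiliary grid. We have $\varrho\le Kh'$ and $2\kappa n\le K\le5\kappa n$, so
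\[
2e\varrho/\sqrt K\le2e\sqrt{5\kappa}\,\min\{1,(nt)^{-1/2}\}\le(2+nt)^{-1/2}.
\]
As in the proof of Lemma \ref{lem:atom}, $\gamma(\cdot-y)$ is therefore within $\Gamma_n^{-\kappa}$, uniformly on $\R$, of a function annihilated by $\delta_0-\tau$. For $|y_1|,|y_2|\le A$ it follows that
\[
\Big|\int\gamma(p_1-y_1)\gamma(p_2-y_2)\,d\nu(p)\Big|\le(1+\|\tau\|)\,\Gamma_n^{-\kappa}.
\]
Dividing by $4\pi t\,(1+\|\tau\|)$ proves (iii).
\end{proof}

\end{document}
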